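# A Short Hardness Proof for Scheduling with Uncertain Start-Time Dependent Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider jobs that run on one machine in a prescribed order. An adversary raises the costs of a limited number of time slots, and the start times are then chosen as cheaply as possible. Rodríguez-Ballesteros et al. (2026) proved that finding the best attack is NP-hard. We obtain their theorem directly from vertex cover with a single counting argument. All durations in the reduction are one, and all costs are zero or one. We also derive their inapproximability theorem for the nominal problem from vertex cover. A separate argument shows that the adversary's problem is hard as well when each attack changes only one cost coefficient.

**Keywords:** single-machine scheduling; two-stage robustness; budgeted uncertainty; vertex cover

## 1 Introduction

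The cost of running a job often depends on when it runs, for instance because electricity prices change during the day. If the jobs must be sequenced before prices are known, a planner can still react by inserting idle time. Judging a sequence by its worst case then means finding the prices for which this reaction helps least.

Rodríguez-Ballesteros et al. (2026) model this situation as a two-stage robust problem with the budgeted uncertainty of Bertsimas and Sim (2004), and they prove two theorems. Their Theorem 1 states that the problem without uncertainty is NP-hard and not approximable. Their Theorem 4, our main subject, states that evaluating a given sequence is NP-hard if the adversary attacks whole time slots. Its proof starts from the strong NP-hardness of min-max selection (Kasperski and Zieliński, 2009) and passes to max-min selection in a lemma. It then creates one group of jobs per scenario, and uses blocker jobs and a large penalty to align one group with a cheap region of the horizon. We are not aware of another proof.

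In this work, we keep their idea of sliding the sequence over a cheap region, but show that no alignment has to be enforced. Different shifts of the sequence use different diagonals of the cost matrix. Every shift can therefore represent its own edge of a graph, even though the shifts share jobs.

Our other ingredients are familiar. Expressing a covering condition as a max-min objective is a standard device (see, e.g., Krause et al., 2008). For the nominal problem, related hardness results are known for scheduling with discrete start times (Nakajima and Hakimi, 1982) and under time-of-use tariffs (Fang et al., 2016). Letting some jobs take away the places that other jobs need is also common in scheduling reductions (see, e.g., Bougeret et al., 2019).

Our contributions are as follows. First, we give a shorter proof of the hardness of the adversarial problem, which needs no selection problem, blocker jobs or large penalty. It applies to binary costs and also gives W[2]-hardness in the budget. Second, we prove the nominal theorem without using the strong NP-hardness of 3-partition. Third, we treat attacks on single cost coefficients, which Rodríguez-Ballesteros et al. use in their algorithm but which their hardness theorem does not cover. The three proofs are independent of each other.

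Section 2 defines the model and treats the nominal problem. Section 3.1 contains the main proof, and Section 3.2 deals with attacks on single coefficients. Section 4 concludes.

## 2 Problem description

We recall the model of Rodríguez-Ballesteros et al. (2026), first without and then with uncertainty. To prove their two theorems, we use only the NP-completeness of the following problem (Karp, 1972).

> **Vertex cover.** Given a graph $G=(V,E)$ with $n$ vertices and at least one edge, and an integer $p$ with $1\le p\le n$, is there a set of at most $p$ vertices that meets every edge?

### 2.1 Nominal problem

An instance consists of jobs $j\in J$ with positive integer durations $d_j$, time slots $\mathcal T=\{0,\dots,T-1\}$, and an explicitly listed cost matrix. A *schedule* gives each job a start time $s_j\in\mathcal T$. Job $j$ then occupies the slots $s_j,\dots,s_j+d_j-1$, and no slot may be occupied twice.

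With *start-time dependent costs*, job $j$ pays $c_{j,s_j}$. With *execution-time dependent costs*, it pays $w_{jt}$ for each slot $t$ that it occupies. The nominal problem asks for a schedule of minimum total cost. Our proofs hold whether running past the end of the horizon is forbidden or allowed at nonnegative cost.

**Theorem 1** (Rodríguez-Ballesteros et al., 2026, Theorem 1). *For execution-time dependent costs, the nominal problem is NP-hard. If $P\ne NP$, no polynomial-time algorithm approximates it within any factor.*

*Proof.* Take a vertex cover instance with $m$ edges. For each vertex $v$, the horizon contains a block $B_v$ of $m$ consecutive slots followed by one separating slot, so $T=n(m+1)$. We create

- $n-p$ long jobs of duration $m$, which have cost $0$ in the slots of every block;
- one job of duration $1$ for each edge $\{u,v\}$, which has cost $0$ in $B_u\cup B_v$.

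All other costs $w_{jt}$ are $1$. The instance has polynomial size, and it is feasible because the total duration is at most $nm$.

Given a vertex cover of size at most $p$, put the long jobs into blocks of vertices outside the cover. Put the job of the $i$-th edge into the $i$-th slot of the block of an endpoint in the cover. This schedule has cost $0$.

Conversely, a schedule of cost $0$ uses no separating slot, so each long job fills a block. All edge jobs lie in the other $p$ blocks, whose vertices therefore form a vertex cover.

Hence it is NP-hard to decide whether the optimum is $0$. An approximation algorithm with any factor would decide this. ∎

Setting $c_{jt}$ to the total execution cost of job $j$ when started at $t$ transfers the result to the other cost model.

**Corollary 2.** *Theorem 1 also holds for start-time dependent costs.*

The original proof of Theorem 1 is short too, and it has the extra feature that its costs do not depend on the job. It relies, however, on the strong NP-hardness of 3-partition, which is considerably harder to prove than the NP-hardness of vertex cover.

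### 2.2 Robust setting

In the robust problem, the planner first fixes a linear order $\mathbf y$ of the jobs. An adversary then picks a cost matrix from an uncertainty set. Finally, the planner picks a schedule from the set $\mathcal X(\mathbf y)$ of schedules that process the jobs in the order $\mathbf y$. The *adversarial problem* asks, for given $\mathbf y$, for a cost matrix that maximizes the cost of the cheapest schedule in $\mathcal X(\mathbf y)$.

Under *time-slot attacks*, we are given nominal costs $\underline w_{jt}$, deviations $\tilde w_{jt}$ and a budget $\Gamma$. The uncertainty set is

$$
\tilde{\mathcal U}_D(\Gamma)=\Big\{\mathbf w:\ w_{jt}=\underline w_{jt}+\tilde w_{jt}\tilde\delta_t,\ \ \tilde\delta_t\in\{0,1\},\ \ \sum_{t\in\mathcal T}\tilde\delta_t\le\Gamma\Big\}.
$$

We identify an attack with the set $S=\{t:\tilde\delta_t=1\}$. Under *attacks on single coefficients*, the uncertainty set is

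$$
\mathcal U_D(\Gamma)=\Big\{\mathbf c:\ c_{jt}=\underline c_{jt}+\hat c_{jt}\delta_{jt},\ \ \delta_{jt}\in\{0,1\},\ \ \sum_{j\in J}\sum_{t\in\mathcal T}\delta_{jt}\le\Gamma\Big\}.
$$

From now on, all jobs have duration $1$ and are numbered in the order $\mathbf y$. The set $\mathcal X(\mathbf y)$ then consists of the strictly increasing maps $j\mapsto s_j$ from $J$ to $\mathcal T$.

## 3 Discrete budgeted uncertainty: complexity of the adversarial problem

We first prove the main theorem, which concerns $\tilde{\mathcal U}_D(\Gamma)$, and then turn to $\mathcal U_D(\Gamma)$.

### 3.1 Time-slot attacks

The following statement is Theorem 4 of Rodríguez-Ballesteros et al. (2026), strengthened by the restriction to binary costs.

**Theorem 3.** *For execution-time dependent costs and a given order $\mathbf y$, the adversarial problem*

$$
\max_{\mathbf w\in\tilde{\mathcal U}_D(\Gamma)}\ \min_{\mathbf s\in\mathcal X(\mathbf y)}\ \sum_{j\in J}w_{j,s_j}
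$$

*is NP-hard, even if all durations are $1$ and all nominal costs and deviations lie in $\{0,1\}$. In particular, it is strongly NP-hard.*

*Proof.* Take a vertex cover instance with edges $e_0,\dots,e_r$, and name its vertices so that $V=\{r,\dots,r+n-1\}$. Set

$$
J=\{0,\dots,n+r-1\},\qquad \mathcal T=\{0,\dots,n+2r-1\},\qquad \Gamma=p.
$$

The vertices are thus the $n$ middle slots of the horizon. The costs, computable in polynomial time, are

$$
\underline w_{jt}=\begin{cases}0&\text{if }t\in V,\\ 1&\text{otherwise,}\end{cases}
\qquad\quad
\tilde w_{jt}=\begin{cases}1&\text{if }0\le t-j\le r\text{ and }t\in e_{t-j},\\ 0&\text{otherwise.}\end{cases}
$$

Fix an attack $S$. There are $n+r$ jobs, and each job outside $V$ pays exactly $1$. So a schedule that leaves a slot of $V$ empty costs at least $r+1$.

A schedule that fills $V$ does so with $n$ consecutive jobs, because it respects the order. These are the jobs $r-k,\dots,r-k+n-1$ for some $k\in\{0,\dots,r\}$. Every such $k$ occurs, namely for the schedule $s_j=j+k$. Slot $t\in V$ then holds job $t-k$, which pays $1$ if $t\in S\cap e_k$ and $0$ otherwise. The schedule therefore costs

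$$
r+|S\cap e_k|.
$$

It follows that all schedules cost at least $r+1$ if and only if $S$ meets every edge. Hence the adversary can achieve a value of at least $r+1$ if and only if $G$ has a vertex cover of size at most $p$. ∎

Figure 1 shows a small instance.

```
slot            0   1 | 2   3   4   5  | 6   7
nominal cost    1   1 | 0   0   0   0  | 1   1
----------------------+----------------+------
jobs, k = 0     0   1 | 2*  3*  4   5  | .   .
jobs, k = 1     .   0 | 1*  2   3   4* | 5   .
jobs, k = 2     .   . | 0   1*  2*  3  | 4   5
```

*Figure 1: The schedules $s_j=j+k$ for $V=\{2,3,4,5\}$ with edges $e_0=\{2,3\}$, $e_1=\{2,5\}$ and $e_2=\{3,4\}$. A star marks a deviation of $1$. Attacking the vertex cover $\{2,3\}$ hits a star in every row.*

For unit durations, the two cost models coincide. Moreover, the proof never uses that an edge has two elements. It therefore also reduces from the hitting set problem, in which $e_0,\dots,e_r$ are arbitrary subsets of $V$. That problem is W[2]-hard with parameter $p$ (Downey and Fellows, 1999), and the reduction sets $\Gamma=p$.

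**Corollary 4.** *Theorem 3 also holds for start-time dependent costs. In both cost models, the problem is W[2]-hard with parameter $\Gamma$.*

### 3.2 Attacks on single coefficients

The reduction above, like the original one, uses that a single attack affects several jobs. For $\mathcal U_D(\Gamma)$ we need a different argument, which gives only weak NP-hardness.

**Theorem 5.** *The adversarial problem with uncertainty set $\mathcal U_D(\Gamma)$ is NP-hard, even if all durations are $1$ and $T=|J|+1$.*

*Proof.* We reduce from equal-cardinality partition, which is NP-complete (Garey and Johnson, 1979, problem SP12). Given positive integers $a_1\le\dots\le a_n$ with $n=2p$ and total sum $2b$, it asks for a set $A$ of $p$ indices with $a(A):=\sum_{j\in A}a_j=b$.

Take jobs $1,\dots,n$ and slots $0,\dots,n$, and set $\Gamma=2p$ and $M=5b$. A schedule is determined by its idle slot $k$: each job $j\le k$ runs in slot $j-1$, and each job $j>k$ runs in slot $j$. The only nonzero nominal costs and deviations are

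$$
\underline c_{1,0}=b,\qquad \underline c_{n,n}=3b,\qquad \hat c_{j,j-1}=M+a_j,\qquad \hat c_{j,j}=M-a_j\qquad(j\in J).
$$

For an attack, let $A=\{j:\delta_{j,j-1}=1\}$ and $B=\{j:\delta_{j,j}=1\}$. The schedule with idle slot $k$ costs

$$
f(k)=\nu_k+\sum_{j\in A,\ j\le k}(M+a_j)+\sum_{j\in B,\ j>k}(M-a_j),
$$

where $\nu_0=3b$, $\nu_n=b$, and $\nu_k=4b$ otherwise. We claim that some attack achieves $f(k)\ge pM+2b$ for all $k$ if and only if the partition instance has a solution.

If $A$ is a solution, take $B=A$. Then $f(0)=f(n)=pM+2b$, and $f(k)\ge pM+3b$ for all other $k$.

Conversely, suppose that $f(k)\ge pM+2b$ for all $k$. For each $k$, the two sums together have at least $p$ terms, since otherwise $f(k)\le 4b+(p-1)M+2b=pM+b$. Taking $k=n$ and $k=0$ and using the budget, we get $|A|=|B|=p$. The bound on the number of terms now reads

$$
|\{j\in A:j\le k\}|\ \ge\ |\{j\in B:j\le k\}|\qquad\text{for all }k.
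$$

So for each $i$, the $i$-th smallest index in $A$ is at most the $i$-th smallest index in $B$. As the $a_j$ are sorted, $a(A)\le a(B)$. The bounds on $f(n)$ and $f(0)$ give $a(A)\ge b$ and $a(B)\le b$, respectively. Hence $a(A)=b$. ∎

## 4 Conclusions

We have derived both hardness theorems of Rodríguez-Ballesteros et al. (2026) directly from vertex cover. In the adversarial problem, the slots of the cheap region are the vertices and the shifts of the job sequence are the edges. An attack raises the optimal cost exactly when it covers every edge. Hardness therefore holds already for unit durations and binary costs. A separate reduction gives NP-hardness for attacks on single coefficients.

Two questions are left for further work. The first is whether Theorem 5 holds in the strong sense when the number of idle slots is unrestricted. The second is how well the adversarial problem can be approximated, since the proof of Theorem 3 only separates the values $r$ and $r+1$.

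## References

Bertsimas, D. and Sim, M. (2004). The price of robustness. *Operations Research*, 52(1):35–53.

Bougeret, M., Jansen, K., Poss, M., and Rohwedder, L. (2019). Approximation results for makespan minimization with budgeted uncertainty. arXiv:1905.08592.

Downey, R. G. and Fellows, M. R. (1999). *Parameterized Complexity*. Springer.

Fang, K., Uhan, N. A., Zhao, F., and Sutherland, J. W. (2016). Scheduling on a single machine under time-of-use electricity tariffs. *Annals of Operations Research*, 238:199–227.

Garey, M. R. and Johnson, D. S. (1979). *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman.

Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press.

Kasperski, A. and Zieliński, P. (2009). A randomized algorithm for the min-max selecting items problem with uncertain weights. *Annals of Operations Research*, 172:221–230.

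Krause, A., McMahan, H. B., Guestrin, C., and Gupta, A. (2008). Robust submodular observation selection. *Journal of Machine Learning Research*, 9:2761–2801.

Nakajima, K. and Hakimi, S. L. (1982). Complexity results for scheduling tasks with discrete starting times. *Journal of Algorithms*, 3(4):344–361.

Rodríguez-Ballesteros, S., Alcaraz, J., Anton-Sanchez, L., Goerigk, M., and Henke, D. (2026). A robust optimization approach for scheduling with uncertain start-time dependent costs. arXiv:2604.15161.
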